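# Integrality Gaps of $2-O(\sqrt{\log\log n/\log n})$ for Vertex Cover after $\exp(\sqrt{\log n/\log\log n})$ Rounds of $LS_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiou, Magen, Pitassi, and Tourlakis [*SIAM J. Comput.*, 39 (2010), pp. 3553–3570] proved that the standard linear relaxation of VERTEX COVER, tightened by $r$ rounds of the Lovász–Schrijver semidefinite operator $LS_+$, has integrality gap $2-O(r\sqrt{\log\log n/\log n})$ on $n$-vertex graphs. We improve this to
$$2-O\left(\sqrt{\frac{\log\log n}{\log n}}+\frac{\log r\,\log\log n}{\log n}\right).$$
Thus the error term they obtained for a constant number of rounds persists for $\exp(\sqrt{\log n/\log\log n})$ rounds. In that range it is optimal up to a constant factor. More generally, for an absolute constant $C$ and every $\epsilon$ with $C\sqrt{\log\log n/\log n}\le\epsilon\le1/2$, a gap of $2-\epsilon$ survives $n^{\Omega(\epsilon/\log(1/\epsilon))}$ rounds. The proof rests on an amplification lemma. Suppose a graph maps into a Hamming cube so that all edges have the same length and all balls of radius $R$ edge lengths are bipartite. Then every solution that survives one round survives $\Omega(\eta^2e^{\eta R/8})$ rounds after its coordinates are changed by at most $\eta$.

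**Key words.** vertex cover, integrality gap, lift-and-project, semidefinite programming, low-density parity-check codes

**AMS subject classifications.** 68Q17, 68Q25, 90C22

## 1. Introduction

In the VERTEX COVER problem one is given a graph on $n$ vertices and seeks a smallest set of vertices touching all of its edges. A maximal matching gives a 2-approximation, and later algorithms for general graphs improve only the lower-order term. Monien and Speckenmeyer [21] obtained the ratio $2-\Omega(\log\log n/\log n)$. Karakostas [12] obtained $2-\Omega(1/\sqrt{\log n})$ from a semidefinite program (SDP), building on Arora, Rao, and Vazirani [2].

On the hardness side, NP-hardness of the factor $1.36$ [6] was followed by that of $\sqrt2-\epsilon$ [14], and Khot and Regev [16] derived the factor $2-\epsilon$ from the unique games conjecture. Two recent preprints prove that conjecture [22] and the NP-hardness of every fixed factor below 2 [23]. These statements concern a fixed $\epsilon$. Our subject is the lower-order term: how much of it can one gain by solving larger and larger SDPs?

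We study this question in the hierarchy $LS_+$ of Lovász and Schrijver [19], whose $r$th round is an SDP of size $n^{O(r)}$. Gaps of $2-o(1)$ for the basic SDP, and for a strengthening that covers one round of $LS_+$, are due to Kleinberg and Goemans [10] and to Charikar [4]. The closest earlier work is that of Georgiou, Magen, Pitassi, and Tourlakis [9]. Write
$$\rho_n=\sqrt{\log\log n/\log n}.$$
Their main theorem gives a gap of $2-O(r\rho_n)$ after $r$ rounds. Each round costs an additional $\Theta(\rho_n)$, so the bound becomes trivial when $r$ is of order $1/\rho_n$. They asked what happens to the gap beyond $\sqrt{\log n}$ rounds.

Other lower bounds concern different systems or constant factors. For linear programs, the gap $2-\epsilon$ survives $\Omega_\epsilon(n)$ rounds of $LS$ [27], improving on [1], and $n^{\Omega_\epsilon(1)}$ rounds of Sherali–Adams [5]. The gap $7/6-\epsilon$ survives linearly many rounds of $LS_+$ [26] and of Lasserre [25], and Tulsiani [29] proved a Lasserre gap of $1.36$. For Sherali–Adams with an added SDP constraint, see [3, 24]. As [29] illustrates, NP-hardness reductions can often be turned into Lasserre gaps. We therefore emphasize the case in which $\epsilon$ tends to zero, where we know of no earlier bound that keeps the error term $O(\rho_n)$ for an unbounded number of rounds of $LS_+$.

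We prove that the gap after $r$ rounds is at least
$$2-O\left(\rho_n+\rho_n^2\log r\right)$$
(Theorem 1 and Corollary 1). In particular, it is $2-O(\rho_n)$ for all $r\le e^{1/\rho_n}$. This number of rounds is exponential in the number for which [9] gives any nontrivial bound. For $\epsilon\le1/2$ that is at least a large constant times $\rho_n$, the gap $2-\epsilon$ survives $n^{\Omega(\epsilon/\log(1/\epsilon))}$ rounds.

The contribution of the paper is this lower bound. To show that its error term cannot be improved, we also include a rounding argument in the style of [2, 12, 18], which bounds the gap after one round by $2-\Omega(\rho_n)$. The gap is thus $2-\Theta(\rho_n)$ throughout the range $1\le r\le e^{1/\rho_n}$.

Our instances are products of two graphs. One is a Frankl–Rödl graph, as in [10, 4, 9], and we use it only as a gap instance for a single round. The other is built from a low-density parity-check code. It lets us confine the effect of each round, up to an exponentially small error, to a bipartite part of the product, where that effect can be repaired at no cost.

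**Organization of the paper.** Section 2 fixes notation and collects the tools. Section 3 explains the idea, and section 4 proves the main theorem. Section 5 discusses the limits of the method. The appendices contain the one-round solution and the rounding argument.

## 2. Definitions, notation, and tools

Graphs are finite, simple, and unweighted. Logarithms are natural. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf e_u$ for a standard basis vector. Hamming distance is denoted by $d_H$ and Hamming weight by $|\cdot|$. We often use Schur's theorem that the entrywise product of positive semidefinite (PSD) matrices is PSD.

### 2.1. The Lovász–Schrijver system

For a graph $G=(V,E)$, let $VC(G)$ be the cone of vectors $(y_0,(y_v)_{v\in V})$ with $0\le y_v\le y_0$ for $v\in V$ and $y_u+y_v\ge y_0$ for $uv\in E$. For a convex cone $K\subseteq VC(G)$, the cone $N_+(K)$ consists of the vectors $Y\mathbf e_0$, where $Y$ is a symmetric PSD matrix such that
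$$Y_{uu}=Y_{0u},\qquad Y\mathbf e_u\in K,\qquad Y(\mathbf e_0-\mathbf e_u)\in K\qquad\text{for all }u\in V.$$
The $r$-round relaxation minimizes $\sum_{v\in V}y_v$ over the points of $N_+^r(VC(G))$ with $y_0=1$. Let $\operatorname{gap}_r(G)$ be the minimum size of a vertex cover divided by this optimum. Let $\operatorname{gap}_r(n)$ be the maximum of $\operatorname{gap}_r(G)$ over graphs with at most $n$ vertices and at least one edge.

It is convenient to use the complementary variables, which describe independent sets. Put
$$P_r(G)=\{x\in\mathbb R^V:(1,\mathbf 1-x)\in N_+^r(VC(G))\}.$$
These sets are convex, contain $\mathbf 0$, and decrease with $r$. The set $P_0(G)$ consists of the $x\in[0,1]^V$ with $x_u+x_v\le1$ on every edge.

Substitute $Y_{uv}=1-x_u-x_v+X_{uv}$ and take a Schur complement. This shows that $x\in[0,1]^V$ lies in $P_{r+1}(G)$ if and only if some symmetric matrix $X$ satisfies the following conditions:

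* **(P1)** $X_{uu}=x_u$ for all $u$.
* **(P2)** $X-xx^T$ is PSD.
* **(P3)** For every $u$ there are $x^{u,1},x^{u,0}\in P_r(G)$ with $X\mathbf e_u=x_u\,x^{u,1}$ and $x-X\mathbf e_u=(1-x_u)\,x^{u,0}$.

We call $X$ a *protection matrix* and $x^{u,1},x^{u,0}$ its *conditional vectors*. Conditions (P1) and (P3) imply
$$0\le X_{uv}\le\min(x_u,x_v)\ \text{ for all }u,v,\qquad X_{uv}=0\ \text{ for }uv\in E.\tag{1}$$

The following closure properties are standard; compare [19, 11].

**Lemma 1.**

(a) *Let $x\in P_r(G)$, let $I$ be independent, and let $U\subseteq V\setminus I$ contain no neighbor of $I$. Then the vector that equals $1$ on $I$, agrees with $x$ on $U$, and vanishes elsewhere lies in $P_r(G)$.*

(b) *If $x\in P_r(G)$ and $\mathbf 0\le z\le x$ coordinatewise, then $z\in P_r(G)$.*

(c) *If $\pi:G\to H$ is a graph homomorphism and $x\in P_1(H)$, then $(x_{\pi(v)})_{v\in V}\in P_1(G)$.*

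*Proof.* For (a), let $D$ be the diagonal matrix with diagonal $\mathbf 1_U$, and let $T(x)=\mathbf 1_I+Dx$. Clearly $T$ maps $P_0(G)$ into itself. Suppose it maps $P_r(G)$ into itself, and let $X$ be a protection matrix for $x\in P_{r+1}(G)$. The matrix
$$T(x)T(x)^T+D(X-xx^T)D$$
satisfies (P1) and (P2) for $T(x)$. For its conditional vectors we can take $T(x^{u,1})$ and $T(x^{u,0})$ when $u\in U$, and $T(x)$ when $u\notin U$. All of these lie in $P_r(G)$, so $T(x)\in P_{r+1}(G)$.

Part (a) with $I=\emptyset$ puts every corner of the box $[\mathbf 0,x]$ in $P_r(G)$, which gives (b). For (c), use the matrix $(X_{\pi(u)\pi(v)})_{u,v}$. ∎

### 2.2. Graph products

The *independence ratio* $\iota(G)$ is the maximum size of an independent set divided by $|V|$. The product $Z\times H$ has vertex set $V(Z)\times V(H)$, and $(z,h)$ is adjacent to $(z',h')$ when $zz'$ and $hh'$ are both edges. Both projections are homomorphisms. The next lemma uses a splitting argument familiar from work on Hedetniemi's conjecture; see, e.g., [30].

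**Lemma 2.** $\iota(Z\times H)\le\iota(Z)+\iota(H)$.

*Proof.* Let $I$ be independent in $Z\times H$. Let $J$ consist of those $(z,h)\in I$ for which $(z,h')\in I$ for some neighbor $h'$ of $h$. For each $z$, the set $\{h:(z,h)\in I\setminus J\}$ is independent in $H$. So $I\setminus J$ has density at most $\iota(H)$.

For each $h$, the set $\{z:(z,h)\in J\}$ is independent in $Z$. Indeed, if it contained adjacent $z,z'$, then some $(z',h')\in I$ would be adjacent to $(z,h)$. So $J$ has density at most $\iota(Z)$. ∎

### 2.3. Frankl–Rödl graphs

The graph $G_m^\gamma$ has vertex set $\{-1,1\}^m$, and its edges are the pairs at Hamming distance exactly $(1-\gamma)m$. We quote the following consequence of the Frankl–Rödl theorem [7].

**Lemma 3** ([9, Lemma 1]; see also [13, Theorem 1.8]). *There are absolute constants $c_0,\gamma_0>0$ such that*
$$\iota(G_m^\gamma)\le(m+1)e^{-c_0\gamma^2m}$$
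*whenever $0<\gamma\le\gamma_0$ and both $m$ and $\gamma m$ are even integers.*

The one-round solution on these graphs is essentially Charikar's [4]. Appendix A verifies the version we need.

**Lemma 4.** *If $1/\gamma\ge100$ is an even integer and $\gamma m$ is an integer, then $(\frac12-5\gamma)\mathbf 1\in P_1(G_m^\gamma)$.*

Charikar's device is to add a small multiple of a high power to a linear function, so as to place the minimum at a prescribed point. We use it in the form
$$Q_M(\tau)=1-\frac{M}{M-1}\,\tau+\frac1{M-1}\,\tau^M\qquad(M>1).\tag{2}$$
Here $Q_M(1)=Q_M'(1)=0$. By convexity, $Q_M(\tau)\ge0$ for all $\tau\ge0$, and for all real $\tau$ when $M$ is an even integer.

### 2.4. Layouts

**Definition 1.** Let $R\ge1$. An *$R$-layout* of $G=(V,E)$ is a function
$$\psi(u,v)=d_H(\phi(u),\phi(v))/\ell,$$
where $\ell>0$ and $\phi$ is a map, not necessarily injective, from $V$ to a Hamming cube, such that

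* **(L1)** $\psi(u,v)=1$ for every edge $uv$;
* **(L2)** for every $u$, the ball $\{v:\psi(u,v)\le R\}$ induces a bipartite subgraph.

**Fact 1.** *A layout satisfies the triangle inequality, and the matrix $(e^{-t\psi(u,v)})_{u,v}$ is PSD for every $t\ge0$. If $Z$ has an $R$-layout and $G$ has a homomorphism to $Z$, then $G$ has an $R$-layout.*

The matrix is an entrywise product with one factor for each coordinate of the cube. Each factor arises by repeating rows and columns of the PSD $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $e^{-t/\ell}$. For the last assertion, compose $\phi$ with the homomorphism.

## 3. Overview of the proof

Let $x\in P_1(G)$. We want to show that $\kappa x$ survives $j+1$ rounds whenever a slightly larger multiple $(\kappa+\sigma)x$ survives $j$ rounds. The smaller the loss $\sigma$, the more rounds we obtain.

In [9], conditioning on a vertex changes the solution throughout the graph and may use up $\Theta(\gamma)$ of the slack in an edge constraint. The conditional vectors are then written as convex combinations of partly integral vectors, by a lemma of Schoenebeck, Trevisan, and Tulsiani [27]. The fractional parts of those vectors inherit the reduced slack, so every round loses $\Theta(\gamma)$.

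We instead multiply the covariance matrix $X-xx^T$ entrywise by $\theta_{uv}=e^{-\psi(u,v)/M}$, where $\psi$ is a layout and $M$ is large. The result is still PSD, and the function $Q_M$ restores the zeros that (1) requires on edges. A vector conditioned on $u$ now looks roughly like
$$(1-\theta_{uv})\,\kappa x_v+\theta_{uv}\,w_v,$$
where $w$ is some point of $P_0(G)$.

We know nothing about how $w$ fares in later rounds. Near $u$, however, the graph is bipartite, and there the second summand can be realized by an actual random independent set. The first summand is realized by keeping the old fractional solution on a random set of vertices that avoids this independent set and its neighbors. Only the tail of $\theta$ outside the bipartite ball remains to be paid for, and it has size about $e^{-R/M}$.

Letting the effect of conditioning fade with distance is an idea from the lower bounds for linear programs in [1, 27, 5]. Measuring that distance in a Hamming cube is what makes it compatible with the PSD constraint.

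It remains to find a one-round gap instance with a layout of large radius. The Frankl–Rödl graph has a layout of radius $\Theta(1/\gamma)$, which is too small for our purpose. But a product inherits a layout from one factor and a one-round solution from the other. So we need only a second graph with small independence ratio and a layout of nearly logarithmic radius. We construct it from the syndromes of an expander code.

## 4. Main theorem

The first of our two main lemmas amplifies one round to many.

**Lemma 5.** *Let $G$ have an $R$-layout, let $0<\eta\le1/2$, and let $r$ be an integer with*
$$1\le r\le\frac{\eta^2}{4}\,e^{\eta(R-1)/8}.$$
*Then for every $x\in P_1(G)$, the vector with coordinates $\max(x_v-\eta,0)$ lies in $P_r(G)$.*

The second supplies the layouts.

**Lemma 6.** *For all integers $R\ge s\ge2$ with $s$ even, there is a graph $Z$ on at most $2^{10^6Rs}$ vertices that has an $R$-layout and satisfies $\iota(Z)\le0.9^s+s/R$.*

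They are proved in sections 4.1 and 4.2. We first derive the theorem from them.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $0<\epsilon\le1/2$ and every integer $r\ge1$, there is a graph $G$ with $\operatorname{gap}_r(G)\ge2-\epsilon$ and*
$$\log|V(G)|\le C\log(1/\epsilon)\left(\frac1{\epsilon^2}+\frac{\log r}{\epsilon}\right).\tag{3}$$

*Proof.* Let $1/\gamma$ be the least even integer that is at least $\max(30/\epsilon,\,100,\,1/\gamma_0)$. Then $\gamma=\Theta(\epsilon)$. Put $L=\lceil\log(1/\gamma)\rceil$, and note that $L\le1/\gamma$.

Let $H=G_m^\gamma$ with $m=2KL/\gamma^2$, where $K$ is a sufficiently large absolute integer constant. Both $m$ and $\gamma m$ are even, so Lemma 3 gives
$$\iota(H)\le3K\gamma^{-3}\gamma^{2c_0K}\le\gamma.$$

Let $Z$ be the graph of Lemma 6 for
$$s=10L,\qquad R=\left\lceil1+\frac8\gamma\log\frac{4r}{\gamma^2}\right\rceil.$$
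We have $0.9^s\le e^{-L}\le\gamma$ and $\gamma R\ge11+16\log(1/\gamma)\ge s$. Hence $\iota(Z)\le2\gamma$.

Take $G=Z\times H$. By Lemma 2, every vertex cover of $G$ contains at least a $1-3\gamma$ fraction of the vertices. By Lemmas 4 and 1(c), we have $(\frac12-5\gamma)\mathbf 1\in P_1(G)$, and by Fact 1 the graph $G$ has an $R$-layout. Lemma 5 with $\eta=\gamma$ now gives $(\frac12-6\gamma)\mathbf 1\in P_r(G)$. Therefore
$$\operatorname{gap}_r(G)\ge\frac{1-3\gamma}{\frac12+6\gamma}\ge2-30\gamma\ge2-\epsilon.$$
Finally,
$$\log|V(G)|=O(m+Rs)=O\left(\frac L{\gamma^2}+\frac{L(L+\log r)}\gamma\right),$$
which gives (3) because $L\le1/\gamma$. ∎

**Corollary 1.** *There are absolute constants $C_1,c_1>0$ such that the following hold for all sufficiently large $n$.*

(a) *If $C_1\rho_n\le\epsilon\le1/2$ and $1\le r\le n^{c_1\epsilon/\log(1/\epsilon)}$, then $\operatorname{gap}_r(n)\ge2-\epsilon$.*

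(b) *For every $r\ge1$, we have $\operatorname{gap}_r(n)\ge2-O(\rho_n+\rho_n^2\log r)$.*

(c) *For $1\le r\le e^{1/\rho_n}$, we have $\operatorname{gap}_r(n)=2-\Theta(\rho_n)$.*

*Proof.* Take $C_1=\max(1,\sqrt{2C})$ and $c_1=1/(2C)$. If $\epsilon\ge C_1\rho_n$, then $\log(1/\epsilon)\le\log\log n$. So under the hypotheses of (a), each of the two terms on the right of (3) is at most $\frac12\log n$.

For (b), apply (a) with $\epsilon=C_1\rho_n+c_1^{-1}\rho_n^2\log r$. If this exceeds $1/2$, the claim is trivial, since every gap is at least $1$.

The lower bound on the gap in (c) is a case of (b). The upper bound follows from $\operatorname{gap}_r(n)\le\operatorname{gap}_1(n)$ and Proposition 1 in Appendix B. ∎

### 4.1. Proof of Lemma 5: From one round to many

Let $\psi$ be the layout, and abbreviate $P_j(G)$ to $P_j$. By Lemma 1(b), we may replace the coordinates of $x$ that are smaller than $\eta$ by zero. This does not change the vector in the conclusion. So assume that
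$$x_v=0\quad\text{or}\quad x_v\ge\eta\qquad\text{for every }v.\tag{4}$$
By Lemma 1(b) again, it suffices to prove that $(1-\eta)x\in P_r$. Set
$$M=\frac8\eta\ge16,\qquad\theta_{uv}=e^{-\psi(u,v)/M},\qquad\delta=e^{-(R-1)/M},\qquad\sigma=\frac{2\delta}\eta.$$
The hypothesis on $r$ says that $r\delta\le\eta^2/4$. In particular, $\delta\le1/2$ and $r\sigma\le\eta/2$.

We begin with the repair step inside a bipartite ball.

**Claim 1.** *Let $j\ge0$, $y\in P_j$, $w\in P_0$, and $u\in V$. Define*
$$a_v=\begin{cases}e^{-1/M}\theta_{uv}w_v&\text{if }\psi(u,v)\le R-1,\\0&\text{otherwise.}\end{cases}$$
*Then the vector with coordinates $a_v+(1-\theta_{uv})y_v$ lies in $P_j$.*

*Proof.* Let $S=\{v:\psi(u,v)\le R\}$, and fix a bipartition of the subgraph it induces. Choose $t$ uniformly from $(0,1)$. Put $t_v=t$ on one side of $S$ and $t_v=1-t$ on the other. Define
$$I=\{v\in S:t_v<a_v\},\qquad U=(V\setminus S)\cup\{v\in S:a_v\le t_v<a_v+1-\theta_{uv}\}.$$

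We check that no neighbor $v'$ of a vertex $v\in I$ belongs to $I\cup U$. Since $a_v>0$, we have $\psi(u,v')\le\psi(u,v)+1\le R$. Thus $v'$ lies in $S$, on the side opposite to $v$, and $e^{-1/M}\theta_{uv}\le\theta_{uv'}$. It follows that
$$a_v+a_{v'}\le\theta_{uv'}(w_v+w_{v'})\le\theta_{uv'}.$$
Hence $t_{v'}=1-t_v>1-a_v\ge a_{v'}+1-\theta_{uv'}$, and so $v'\notin I\cup U$.

By Lemma 1(a), the vector that equals $1$ on $I$, agrees with $y$ on $U$, and vanishes elsewhere always lies in $P_j$. By convexity, so does its expectation. For $v\in S$, the expectation has coordinate $a_v+(1-\theta_{uv})y_v$, because $a_v\le\theta_{uv}$. For $v\notin S$, it has coordinate $y_v$, while $a_v=0$. Lemma 1(b) completes the proof. ∎

The next claim accounts for the tail outside the ball.

**Claim 2.** *Suppose that $\kappa>0$ and $(\kappa+\sigma)x\in P_j$. Let $z\ge\mathbf 0$ vanish wherever $x$ does. If there are $u\in V$ and $w\in P_0$ such that*
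$$z_v\le(1-\theta_{uv})\,\kappa x_v+e^{-1/M}\theta_{uv}w_v\qquad\text{for all }v,\tag{5}$$
*then $z\in P_j$.*

*Proof.* It suffices to show that $z$ is dominated by the vector of Claim 1 for $y=(\kappa+\sigma)x$. This is clear at coordinates $v$ with $\psi(u,v)\le R-1$ or $x_v=0$. At any other coordinate, $\theta_{uv}\le\delta\le1/2$, and $x_v\ge\eta$ by (4). Thus
$$e^{-1/M}\theta_{uv}w_v\le\delta=\frac{\sigma\eta}2\le(1-\theta_{uv})\,\sigma x_v,$$
and (5) gives $z_v\le(1-\theta_{uv})y_v$. ∎

We now build a protection matrix whose conditional vectors satisfy (5). Put
$$b=\frac{M}{M-1}\,e^{1/M},\qquad d=\frac e{M-1},\qquad\kappa_0=\frac{e^{-1/M}}{1+d},$$
and, with $Q_M$ as in (2), let
$$A_{uv}=Q_M\left(e^{1/M}\theta_{uv}\right)=1-b\,\theta_{uv}+d\,\theta_{uv}^M.$$
All the $A_{uv}$ are nonnegative. Taking $u=v$ shows that $b\le1+d$. By (L1), we have $A_{uv}=Q_M(1)=0$ on every edge.

**Claim 3.** *If $0<\kappa\le\kappa_0$ and $(\kappa+\sigma)x\in P_j$, then $\kappa x\in P_{j+1}$.*

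*Proof.* Let $X$ be a protection matrix for $x\in P_1$, with conditional vectors $x^{u,1},x^{u,0}\in P_0$. For all $u,v$, including $u=v$, put
$$W_{uv}=\kappa^2\left(A_{uv}x_ux_v+b\,\theta_{uv}X_{uv}\right).$$
We have $A_{uv}+b\theta_{uv}\le1+d$ and $\kappa(1+d)\le1$. So (1) gives
$$0\le W_{uv}\le\kappa\min(x_u,x_v),\qquad W_{uv}=0\ \text{ for }uv\in E.\tag{6}$$
Let $\widehat X$ agree with $W$ off the diagonal, and let $\widehat X_{uu}=\kappa x_u$. We show that $\widehat X$ is a protection matrix for $\kappa x$. Condition (P1) holds by definition.

*Condition (P2).* Expanding $A_{uv}$ gives
$$W_{uv}-\kappa^2x_ux_v=\kappa^2b\,\theta_{uv}(X_{uv}-x_ux_v)+\kappa^2d\,\theta_{uv}^M\,x_ux_v.\tag{7}$$
Both summands define PSD matrices, by Fact 1 and Schur's theorem. By (6), $\widehat X-W$ is diagonal and nonnegative. So $\widehat X-\kappa^2xx^T$ is PSD.

*Condition (P3), first vector.* Fix $u$. If $x_u=0$, then $\widehat X\mathbf e_u=\mathbf 0$ and there is nothing to prove. Otherwise we must show that $\widehat X\mathbf e_u/(\kappa x_u)\in P_j$. This vector equals $1$ at $u$ and vanishes at the neighbors of $u$. Let $z$ be the same vector with its $u$th coordinate replaced by $0$. By Lemma 1(a) with $I=\{u\}$, it is enough to show that $z\in P_j$.

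By (6), $z$ is nonnegative and vanishes wherever $x$ does. Since $\theta_{uv}^M\le\theta_{uv}$, we have
$$A_{uv}\le(1-\theta_{uv})+(1+d-b)\theta_{uv}.$$
So for $v\ne u$,
$$z_v=\kappa\left(A_{uv}x_v+b\,\theta_{uv}x^{u,1}_v\right)\le(1-\theta_{uv})\,\kappa x_v+\kappa(1+d)\,\theta_{uv}w_v,$$
where
$$w=\frac{(1+d-b)\,x+b\,x^{u,1}}{1+d}\in P_0.$$
As $\kappa(1+d)\le e^{-1/M}$, inequality (5) holds, and Claim 2 gives $z\in P_j$.

*Condition (P3), second vector.* Now let $z=(\kappa x-\widehat X\mathbf e_u)/(1-\kappa x_u)$; the denominator is positive. Then $z_u=0$, and by (6) the vector $z$ is nonnegative and vanishes wherever $x$ does. The definition of $x^{u,0}$ gives
$$X_{uv}-x_ux_v=(1-x_u)\left(x_v-x_v^{u,0}\right).$$
Put $\lambda=\kappa b(1-x_u)/(1-\kappa x_u)$. This lies in $[0,1]$, because $\kappa\le1$ and $\kappa b\le\kappa(1+d)\le1$. Dropping the last term of (7), which is nonnegative, we obtain for $v\ne u$
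$$z_v\le\kappa x_v-\kappa\lambda\theta_{uv}\left(x_v-x^{u,0}_v\right)=(1-\theta_{uv})\,\kappa x_v+\kappa\,\theta_{uv}w_v,$$
where $w=(1-\lambda)x+\lambda x^{u,0}\in P_0$. As $\kappa\le e^{-1/M}$, Claim 2 gives $z\in P_j$. ∎

To finish, note that $d\le3/M$ because $M\ge16$. Hence
$$\kappa_0\ge(1-1/M)(1-3/M)\ge1-\eta/2,$$
and so $\kappa_0-r\sigma\ge1-\eta>0$. Starting from $\kappa_0x\in P_0$, Claim 3 gives $(\kappa_0-j\sigma)x\in P_j$ for $j=1,\dots,r$. Therefore $(1-\eta)x\in P_r$, which proves Lemma 5. ∎

### 4.2. Proof of Lemma 6: Constructing graphs with layouts

The construction combines two known ideas. The first is to take a quotient of the cube by a code, using the distance of the code to control short cycles and the weights of dual words to control the spectrum, as Khot and Naor [15] do. The second is the property of expander codes [28] that the syndrome of a sparse word grows with its weight.

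Let $N=11\cdot10^5Rs$. Linear algebra in this subsection is over $\mathbb F_2$. The following claim is a routine calculation for Gallager's random codes [8].

**Claim 4.** *There are a matrix $B\in\mathbb F_2^{(N/2)\times N}$ and a vector $c\in\mathbb F_2^N$ such that*

1. *every column of $B$ has weight $5$ and every row has weight $10$;*
2. *$|Bf|\ge|f|$ whenever $|f|\le10^{-5}N$;*
3. *$0.05N\le|B^T\xi+c|\le0.95N$ for every $\xi\in\mathbb F_2^{N/2}$.*

*Proof.* Choose five independent, uniformly random partitions of $\{1,\dots,N\}$ into blocks of size $10$. Let the rows of $B$ be the indicator vectors of the blocks. This gives property 1.

Fix a set of $k\le10^{-5}N$ indices, and reveal their positions one at a time in each partition. Call one of these $5k$ placements a *collision* if it falls in a block that already holds one of the $k$ indices. Given the past, a collision has probability at most $9k/(N-k)\le10k/N$.

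A block with $i\ge2$ of the indices accounts for $i-1\ge i/2$ collisions. So if there are at most $2k$ collisions, then at least $5k-4k=k$ blocks contain exactly one of the indices. Property 2 therefore fails with probability at most
$$\sum_{1\le k\le10^{-5}N}\binom Nk2^{5k}\left(\frac{10k}N\right)^{2k}\le\sum_{1\le k\le10^{-5}N}\left(\frac{3200\,e\,k}N\right)^k\le\sum_{k\ge1}10^{-k}<1.$$

Fix $B$ with properties 1 and 2, and choose $c$ uniformly. By Hoeffding's inequality and a union bound, property 3 fails with probability at most $2^{N/2}\cdot2e^{-0.405N}<1$. ∎

Let $F$ be the set of $f\in\mathbb F_2^N$ with $|f|=s$ and $|Bf|=5s$. Let $Z$ be the Cayley graph on $\mathbb F_2^{N/2}\times\mathbb F_2$ with generators
$$g(f)=(Bf,\ 1+c\cdot f),\qquad f\in F.$$
The generators are nonzero, and $Z$ has $2^{N/2+1}\le2^{10^6Rs}$ vertices.

*The layout.* Let $\phi$ be the projection onto $\mathbb F_2^{N/2}$, and let $\ell=5s$. Condition (L1) holds by the definition of $F$.

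For (L2), consider a closed walk $z_0,z_1,\dots,z_k=z_0$ inside a ball of radius $R$. Write $z_i=z_{i-1}+g(f_i)$ with $f_i\in F$, and put $h_i=f_1+\dots+f_i$. By the triangle inequality,
$$|Bh_i|=5s\,\psi(z_0,z_i)\le10Rs.$$
We show by induction that $|h_i|\le|Bh_i|$. This is trivial for $i=0$. If it holds for $i-1$, then $|h_i|\le10Rs+s\le10^{-5}N$, and property 2 applies.

Since the walk is closed, $Bh_k=0$, and hence $h_k=0$. The total change in the last coordinate is then $k+c\cdot h_k=k$ modulo $2$, so $k$ is even. Thus the ball is bipartite.

*The independence ratio.* Choose $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,N\}$, and let $f=\mathbf e_{i_1}+\dots+\mathbf e_{i_s}$. For the character $\chi$ indexed by $(\xi,\beta)\in\mathbb F_2^{N/2}\times\mathbb F_2$,
$$\mathbb E\,\chi(g(f))=(-1)^\beta\left(1-\frac{2\,|B^T\xi+\beta c|}N\right)^s.$$
This is nonnegative for $\beta=0$, since $s$ is even. For $\beta=1$ it is at least $-0.9^s$, by property 3.

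Let $\mathcal E$ be the event that the $s$ chosen columns of $B$ have pairwise disjoint supports. On $\mathcal E$ we have $f\in F$. The support of a column meets the supports of at most $1+5\cdot9=46$ columns, including itself. So $\mathcal E$ fails with probability at most $23s^2/N<1$. Conditioning on $\mathcal E$ changes the mean of a $\pm1$ variable by at most $46s^2/N\le s/R$. Hence, for every character $\chi$,
$$\lambda_\chi:=\mathbb E[\chi(g(f))\mid\mathcal E]\ge-\Lambda,\qquad\text{where }\Lambda=0.9^s+s/R.$$

We conclude with Hoffman's eigenvalue argument. Let $I$ be an independent set of density $\mu>0$, and let $z$ be a uniformly random vertex, independent of $f$. By Parseval's identity,
$$0=\Pr[z\in I,\ z+g(f)\in I\mid\mathcal E]=\sum_\chi\lambda_\chi\,\widehat{\mathbf 1_I}(\chi)^2\ge\mu^2-\Lambda\mu.$$
Thus $\mu\le\Lambda$, which proves Lemma 6. ∎

## 5. Discussion and open problems

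Table 1 compares Corollary 1 with the main theorem of [9].

**Table 1.** *Bounds on $2-\operatorname{gap}_r(n)$, where $\rho_n=\sqrt{\log\log n/\log n}$.*

| Number of rounds $r$ | From [9] | This paper |
|---|---|---|
| $O(1)$ | $O(\rho_n)$ | $\Theta(\rho_n)$ |
| $(\log n)^{1/4}$ | $O(\rho_n(\log n)^{1/4})$ | $\Theta(\rho_n)$ |
| $\exp(\sqrt{\log n/\log\log n})$ | trivial | $\Theta(\rho_n)$ |
| $\exp((\log n)^\beta)$, fixed $\frac12\le\beta<1$ | trivial | $O(\log\log n/(\log n)^{1-\beta})$ |

Lemma 5 also gives an exponential improvement on the instances of [9] themselves. Let $\gamma$ and $m$ be as in Lemma 4. Map $u\in\{-1,1\}^m$ to $(u_iu_j)_{i<j}$, and take $\ell=\gamma(1-\gamma)m^2$. Points at distance $D$ go to points at distance $D(m-D)$, so (L1) holds. If $\psi(u,v)\le1/(6\gamma)$, then $v$ is at distance less than $m/4$ from $u$ or from $-u$, and each of these two sets is independent. So $G_m^\gamma$ has a $1/(6\gamma)$-layout. For $0<\eta\le1/4$, the point $(\frac12-5\gamma-\eta)\mathbf 1$ therefore survives $\lfloor\frac{\eta^2}5e^{\eta/(48\gamma)}\rfloor$ rounds. The corresponding number in [9] is of order $\eta/\gamma$.

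Our instances do not give the same bounds for the Lasserre hierarchy. In the proof of Lemma 2, membership in $J$ is a polynomial of degree at most $|V(H)|$ in the variables. The bound on $I\setminus J$ is a sum of inequalities in $|V(H)|$ Boolean variables each, and the bound on $J$ comes from Hoffman's quadratic argument. For fixed $\epsilon$ the graph $H$ has constant size, so a sum-of-squares proof of constant degree shows that $Z\times H$ has no large independent set. Kauers, O'Donnell, Tan, and Zhou [13] proved a similar statement for Frankl–Rödl graphs with constant $\gamma$.

The exponent $\epsilon/\log(1/\epsilon)$ is the limit of our method. A graph with an $R$-layout has bipartite balls of radius $\lfloor R\rfloor$ in the graph metric. The usual ball-growing argument (compare [21]) then gives an independent set of density at least $\frac12n^{-1/\lfloor R\rfloor}$. For small $\epsilon$, an independence ratio of at most $\epsilon$ thus forces $R=O(\log n/\log(1/\epsilon))$.

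We do not know the order of $2-\operatorname{gap}_r(n)$ when $\log r$ is much larger than $1/\rho_n$. For sum-of-squares relaxations of degree $r$, Manurangsi and Trevisan [20] achieve the ratio $2-\Omega(1/\sqrt{\log(n/r)})$. This leaves open whether the gap $2-O(\rho_n)$ survives $n^{\Omega(1)}$ rounds of $LS_+$.

## Appendix A. Proof of Lemma 4

Let $M=1/\gamma$ and $p=1/(2+20\gamma)$. Since $p\ge\frac12-5\gamma$, it suffices to show that $p\mathbf 1\in P_1(G_m^\gamma)$.

For vertices $u,v$, let $t_{uv}=\langle u,v\rangle/m$. On edges, $t_{uv}=-(1-2\gamma)$. Define
$$A_{uv}=Q_M\left(-\frac{t_{uv}}{1-2\gamma}\right)=1+\beta_1t_{uv}+\beta_2t_{uv}^M,$$
where, since $\gamma\le1/100$,
$$0<\beta_1=\frac1{(1-\gamma)(1-2\gamma)}\le1+4\gamma,\qquad0<\beta_2=\frac\gamma{(1-\gamma)(1-2\gamma)^M}\le8\gamma.$$
As $M$ is even, $0\le A_{uv}\le2+12\gamma\le1/p$. Also $A_{uv}=0$ on edges. The endpoints of an edge $vw$ agree in exactly $\gamma m$ coordinates, so $|t_{uv}+t_{uw}|\le2\gamma$ for every $u$. Therefore
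$$2-3\gamma\le A_{uv}+A_{uw}\le2+19\gamma.\tag{8}$$

Set $X_{uu}=p$, and $X_{uv}=p^2A_{uv}$ for $u\ne v$. The matrix $(A_{uv}-1)_{u,v}$ is PSD by Schur's theorem, and $p\ge p^2A_{uu}$. So (P1) and (P2) hold.

The first conditional vector at $u$ equals $1$ at $u$ and $pA_{uv}\in[0,1]$ at $v\ne u$. It vanishes at the neighbors of $u$, and it satisfies the remaining edge constraints by (8).

The second equals $0$ at $u$ and $p(1-pA_{uv})/(1-p)\in[0,1]$ at $v\ne u$. By (8), its sum over an edge not containing $u$ is at most
$$2p+\frac{3\gamma p^2}{1-p}\le(2+3\gamma)p\le1.$$
Both vectors lie in $P_0(G_m^\gamma)$, so (P3) holds. ∎

## Appendix B. Optimality of the error term

This appendix is used only for the upper bound in Corollary 1(c). The reduction to nearly half-integral solutions follows Karakostas [12]. The rest is a form of the chaining argument of [2, 18], in which the constraints of one round of $LS_+$ take the place of triangle inequalities.

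We use two standard facts about a standard Gaussian vector $g$ [17]. The expected maximum of its inner products with $k$ unit vectors is at most $\sqrt{2\log k}$. If $F$ is $L$-Lipschitz and $a>0$, then $\Pr[F(g)\ge\mathbb EF+a]\le e^{-a^2/(2L^2)}$.

**Proposition 1.** $\operatorname{gap}_1(n)\le2-\Omega(\rho_n)$.

*Proof.* Let $n$ be large, and let $\epsilon=c\rho_n$ for a small absolute constant $c>0$. Let $G$ have at most $n$ vertices, and let $x\in P_1(G)$. Put
$$V_-=\{v:x_v<\tfrac12-\epsilon\},\qquad V_0=\{v:|x_v-\tfrac12|\le\epsilon\}.$$
Every vertex outside $V_-\cup V_0$ has all its neighbors in $V_-$. We will find an independent set $I\subseteq V_0$ with $|I|\ge4\epsilon|V_0|$. Then $V_-\cup(V_0\setminus I)$ is a vertex cover, and
$$\sum_v(1-x_v)\ge(\tfrac12+\epsilon)|V_-|+(\tfrac12-\epsilon)|V_0|\ge(\tfrac12+\epsilon)\left(|V_-|+|V_0\setminus I|\right).$$
So the gap is at most $2/(1+2\epsilon)$, as required.

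Assume $V_0\ne\emptyset$, and work in the induced subgraph $G[V_0]$. Let $p=\frac12-\epsilon$. By Lemma 1, $p\mathbf 1\in P_1(G[V_0])$; let $X$ be a protection matrix. By (P1) and (P2), there are unit vectors $q_u$ with
$$\langle q_u,q_v\rangle=(1-2p)^2+4(X_{uv}-p^2)=1-4p+4X_{uv}.$$
For every $u$ and every edge $vw$, condition (P3) gives $3p-1\le X_{uv}+X_{uw}\le p$. Equivalently, $|\langle q_u,q_v+q_w\rangle|\le4\epsilon$. Consequently, if a walk of length $j$ leads from $u$ to $v$, then
$$\|(-1)^jq_v-q_u\|^2\le8\epsilon j.\tag{9}$$

Let $T=\lfloor1/(800\epsilon)\rfloor$. For $0\le t\le T$, let $h_{t,u}(g)$ be the maximum of $\langle g,(-1)^jq_v\rangle$ over all walks from $u$ of length $j\le t$, where $v$ is the endpoint of the walk. For every edge $uv$ and every $t<T$, we have $h_{t,v}(-g)\le h_{t+1,u}(g)$. It follows that
$$I_t(g)=\{u:h_{t+1,u}(g)<h_{t,u}(-g)\}$$
is independent. Indeed, adjacent $u,v\in I_t(g)$ would give
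$$h_{t+1,u}(g)<h_{t,u}(-g)\le h_{t+1,v}(g)<h_{t,v}(-g)\le h_{t+1,u}(g).$$

The means $\mathbb Eh_{t,u}$ are nondecreasing in $t$ and lie in $[0,\sqrt{2\log(2n)}]$. By averaging over $t$ and applying Markov's inequality, we find $t<T$ such that at least half of the vertices $u$ satisfy
$$\mathbb Eh_{t+1,u}-\mathbb Eh_{t,u}\le a:=1+\frac{2\sqrt{2\log(2n)}}T.$$
For such a vertex, consider
$$F(g)=\bigl(h_{t+1,u}(g)-\langle g,q_u\rangle\bigr)-\bigl(h_{t,u}(-g)-\langle-g,q_u\rangle\bigr).$$
By (9), each bracket is $\frac1{10}$-Lipschitz. Also $\mathbb EF\le a$, so $\Pr[F\ge2a]\le e^{-12a^2}$. Since $a\ge1$,
$$\Pr[\langle g,q_u\rangle\le-a]\ge\frac{e^{-(a+1)^2/2}}{\sqrt{2\pi}}\ge e^{-3a^2}.$$
If $F(g)<2a$ and $\langle g,q_u\rangle\le-a$, then $u\in I_t(g)$. Thus $\Pr[u\in I_t(g)]\ge\frac12e^{-3a^2}$, and
$$\mathbb E|I_t(g)|\ge\tfrac14e^{-3a^2}|V_0|.$$
Finally, $a^2\le2+O(c^2\log\log n)$. If $c$ is small enough, the last bound is $\Omega((\log n)^{-1/4})\,|V_0|$, which exceeds $4\epsilon|V_0|$ for large $n$. ∎

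## References

[1] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis, *Proving integrality gaps without knowing the linear program*, Theory Comput., 2 (2006), pp. 19–51.

[2] S. Arora, S. Rao, and U. Vazirani, *Expander flows, geometric embeddings and graph partitioning*, J. ACM, 56 (2009).

[3] S. Benabbas, S. O. Chan, K. Georgiou, and A. Magen, *Tight gaps for vertex cover in the Sherali–Adams SDP hierarchy*, in Proc. FSTTCS, 2011.

[4] M. Charikar, *On semidefinite programming relaxations for graph coloring and vertex cover*, in Proc. 13th SODA, 2002, pp. 616–620.

[5] M. Charikar, K. Makarychev, and Y. Makarychev, *Integrality gaps for Sherali–Adams relaxations*, in Proc. 41st STOC, 2009, pp. 283–292.

[6] I. Dinur and S. Safra, *On the hardness of approximating minimum vertex cover*, Ann. of Math. (2), 162 (2005).

[7] P. Frankl and V. Rödl, *Forbidden intersections*, Trans. Amer. Math. Soc., 300 (1987), pp. 259–286.

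[8] R. G. Gallager, *Low-density parity-check codes*, IRE Trans. Inform. Theory, 8 (1962), pp. 21–28.

[9] K. Georgiou, A. Magen, T. Pitassi, and I. Tourlakis, *Integrality gaps of $2-o(1)$ for vertex cover SDPs in the Lovász–Schrijver hierarchy*, SIAM J. Comput., 39 (2010), pp. 3553–3570.

[10] M. X. Goemans and J. Kleinberg, *The Lovász theta function and a semidefinite programming relaxation of vertex cover*, SIAM J. Discrete Math., 11 (1998), pp. 196–204.

[11] M. X. Goemans and L. Tunçel, *When does the positive semidefiniteness constraint help in lifting procedures?*, Math. Oper. Res., 26 (2001), pp. 796–815.

[12] G. Karakostas, *A better approximation ratio for the vertex cover problem*, ACM Trans. Algorithms, 5 (2009).

[13] M. Kauers, R. O'Donnell, L.-Y. Tan, and Y. Zhou, *Hypercontractive inequalities via SOS, and the Frankl–Rödl graph*, arXiv:1212.5324.

[14] S. Khot, D. Minzer, and M. Safra, *Pseudorandom sets in Grassmann graph have near-perfect expansion*, in Proc. 59th FOCS, 2018.

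[15] S. Khot and A. Naor, *Nonembeddability theorems via Fourier analysis*, Math. Ann., 334 (2006), pp. 821–852.

[16] S. Khot and O. Regev, *Vertex cover might be hard to approximate to within $2-\epsilon$*, J. Comput. System Sci., 74 (2008), pp. 335–349.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, Providence, RI, 2001.

[18] J. R. Lee, *On distance scales, embeddings, and efficient relaxations of the cut cone*, in Proc. 16th SODA, 2005.

[19] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0–1 optimization*, SIAM J. Optim., 1 (1991), pp. 166–190.

[20] P. Manurangsi and L. Trevisan, *Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems*, arXiv:1807.09898.

[21] B. Monien and E. Speckenmeyer, *Ramsey numbers and an approximation algorithm for the vertex cover problem*, Acta Inform., 22 (1985), pp. 115–123.

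[22] OpenAI, *The Unique Games Theorem*, preprint, September 2026, github.com/openai/math.

[23] OpenAI, *The Factor-Two Hardness Threshold for Vertex Cover*, preprint, September 2026, github.com/openai/math.

[24] P. Raghavendra and D. Steurer, *Integrality gaps for strong SDP relaxations of Unique Games*, in Proc. 50th FOCS, 2009.

[25] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, in Proc. 49th FOCS, 2008, pp. 593–602.

[26] G. Schoenebeck, L. Trevisan, and M. Tulsiani, *A linear round lower bound for Lovász–Schrijver SDP relaxations of vertex cover*, in Proc. 22nd CCC, 2007, pp. 205–216.

[27] G. Schoenebeck, L. Trevisan, and M. Tulsiani, *Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and Max Cut*, in Proc. 39th STOC, 2007, pp. 302–310.

[28] M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inform. Theory, 42 (1996), pp. 1710–1722.

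[29] M. Tulsiani, *CSP gaps and reductions in the Lasserre hierarchy*, in Proc. 41st STOC, 2009, pp. 303–312.

[30] X. Zhu, *The fractional version of Hedetniemi's conjecture is true*, European J. Combin., 32 (2011), pp. 1168–1175.
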